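# 'Grid cells' beat 'place cells' in restricted Boltzmann machines: power laws for the likelihood of the low-temperature Ising ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBM) trained on a ring of Ising spins develop single-signed, localized weights that tile the ring, much like place cells. We ask whether this is the best use of the hidden layer, and prove that at low temperature it is not. We consider a long ring, unlimited data, and $m$ hidden units per magnetic domain, with $m$ above an absolute constant and at most of the order of the square root of the correlation length $\xi$. The smallest Kullback–Leibler loss per spin is of order $1/m$ for single-signed weights, whatever the hidden potentials. It is of order $m^{-3/2}$ for Gaussian hidden units with arbitrary weights. Binary units organized in periodic modules, like grid cells, achieve at most $m^{-2+o(1)}$. In every binary machine that does as well, the average unit switches at least $m^{1-o(1)}$ times when a domain wall is swept along the ring. For generating configurations with a fixed small error per domain, in reverse divergence, order $\log\xi$ binary units per domain are necessary and sufficient as $\xi\to\infty$. Unmagnetized machines with single-signed weights need at least order $\xi/\log\xi$.

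## I. Introduction

Networks exposed to translation-invariant inputs often learn localized receptive fields. Harsh, Tubiana, Cocco and Monasson [1] studied this for an RBM trained on the one-dimensional Ising model. A single hidden unit acquires a bump of weights whose width is set by the correlation length. Several units spread their bumps around the ring, and the bumps narrow as more units are added. The authors compared these units to hippocampal place cells. Their analysis is reviewed in [2], and localized weights also appear with two-dimensional data [3]. In other models, tilings have been derived from similarity preservation [4], and localization has been traced to non-Gaussian input statistics [5,6].

Neuroscience offers a second way to represent position. Grid cells have periodic tuning and come in modules of different periods. Such codes can resolve position exponentially better than place codes of the same size [7–9]. Those results concern the decoding of a given stimulus. An RBM is more constrained: the same weights encode and decode, the hidden units do not interact, and the machine must assign the right probability to every configuration. It is not clear that a grid code can help under these constraints. Nor is it clear that negative weights can help with data whose interactions are all ferromagnetic.

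Here we determine the order of the best likelihood that place cells can reach on the Ising ring, and we construct an RBM that does parametrically better. The closest work on the expressive power of RBM is that of Montúfar, Rauh and Ay [10], who bound the error for worst-case targets, and of Martens et al. [11], who study which functions can be represented with polynomially many units. We know of no earlier rates for a spin chain with fewer hidden units than spins. Our construction rests on the reflected code of Gray [12]. Folding the input is also a familiar device for deep networks [13]. Here the folds are linear and all act within one hidden layer.

Section II defines the model and Section III states the results. Section IV contains the constructions and Section V the lower bounds. Limitations are discussed in Section VI, and the generation problem is treated in the Appendix.

## II. Restricted Boltzmann machines and Ising data

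### A. Definition and log-likelihood

An RBM with $M$ hidden units defines the distribution $q(v)=e^{f(v)}/Z$ over $v\in\{\pm1\}^N$, where

$$f(v)=\sum_i b_iv_i+\sum_{\mu=1}^M\Gamma_\mu\Big(\sum_i w_{i\mu}v_i\Big).$$

Each $\Gamma_\mu$ is a finite convex function, determined by the potential of unit $\mu$. We consider three classes.

- **Place-cell machines.** The weights of each unit all have the same sign. Their shape and range, the fields $b_i$ and the functions $\Gamma_\mu$ are arbitrary.
- **Gaussian machines.** $\Gamma_\mu(I)=I^2/2$, with arbitrary weights and fields.
- **Binary machines.** $\Gamma_\mu(I)=\log2\cosh(I+\theta_\mu)$, with arbitrary weights and fields.

The function $f$ is convex on $[-1,1]^N$. Jensen's inequality therefore gives

$$f(x)+(\log 2)\,\#\{i:x_i=0\}\le\log Z\qquad\text{for all }x\in[-1,1]^N.\tag{1}$$

Indeed, round the nonzero coordinates at random, keeping their means, and sum $e^f$ over the signs of the others.

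### B. Data distribution: Ising ring

Let $P(v)\propto e^{\beta\sum_iv_iv_{i+1}}$ on a ring of $N$ sites. A *wall* is a bond joining opposite spins. Under $P$, bonds carry walls independently with probability $p=1/(1+e^{2\beta})$, conditioned on the total number being even. This conditioning multiplies probabilities by at most 2. It changes the law of any bounded set of bonds by $o(1)$ as $N\to\infty$.

We assume $p\le1/10$. The correlation length is $\xi=-1/\log(1-2p)\simeq1/(2p)$. A machine has *$m$ units per domain* if $M\le mpN$.

Write $s(p)=-p\log p-(1-p)\log(1-p)$. The loss and the cross-entropy per spin are

$$D(q)=\frac1N\mathrm{KL}(P\|q),\qquad \mathcal C(q)=-\frac1N\mathbb E_P\log q=D(q)+s(p)+o(1).$$

In particular $\mathcal C(q)\ge p$ for large $N$. Maximizing the likelihood with unlimited data amounts to minimizing $D$. Throughout, $N\to\infty$ first, and $c,C$ denote positive absolute constants that may change from line to line.

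## III. Learning with many hidden units per domain

### A. Three power laws

For each class, take the infimum of $D(q)$ over machines with $m$ units per domain, and then the upper limit as $N\to\infty$. Call the results $D_{\rm place}$, $D_{\rm Gauss}$ and $D_{\rm bin}$.

**Theorem 1.** *For $p\le1/10$ and $2\le m\le1/p$,*

$$\text{(a)}\qquad c\,m^{-1}-s(p)\le D_{\rm place}\le C\,m^{-1},$$

$$\text{(b)}\qquad c\,m^{-3/2}-s(p)\le D_{\rm Gauss}\le C\,m^{-3/2},$$

$$\text{(c)}\qquad D_{\rm bin}\le m^{-2}\,e^{C\sqrt{\log m}}.$$

*The lower bounds hold for all large $N$. The upper bound in (a) is achieved with binary units, and (c) is achieved with all fields $b_i,\theta_\mu$ equal to zero.*

If $m\le p^{-1/2}$, then $s(p)=O(m^{-2}\log m)$. Hence there is an absolute constant $m_0$ such that

$$D_{\rm bin}<D_{\rm Gauss}<D_{\rm place}\qquad\text{for }m_0\le m\le p^{-1/2}.$$

In this range the best place-cell machine has a loss at least $m^{1-o(1)}$ times that of the best binary machine.

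The theorem also says how many units per domain are needed to lose at most one nat per domain, that is, to have $D\le p$. As $\xi\to\infty$, place cells need at least $\xi^{1-o(1)}$, Gaussian units need $\xi^{2/3+o(1)}$, and $\xi^{1/2+o(1)}$ binary units suffice.

### B. Activity of the hidden units in a good machine

Weights may change sign for unimportant reasons, for instance in their tails. We therefore give a second statement, in terms of activity.

Cut the ring into windows of $L=\lfloor1/p\rfloor$ bonds, ignoring any remainder. Draw $v$ from $P$ conditioned on a given window containing exactly one wall. Let $v^t$ be obtained by moving that wall to the $t$-th bond of the window. For a binary unit, $t\mapsto q(h_\mu=1\,|\,v^t)$ is a tuning curve. Let $V_\mu$ be its expected total variation, summed over windows, and let $\bar V$ be the average of $V_\mu$ over units.

Thus $V_\mu$ counts how often unit $\mu$ switches on or off during the sweeps. A single-signed bump supported on $O(\xi)$ consecutive sites has $V_\mu=O(1)$.

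**Theorem 2.** *For $p\le1/10$ and large $N$, every binary machine with $m$ units per domain satisfies*

$$\mathcal C(q)\ge\frac{c}{1+m\bar V}.$$

*Consequently, if $m_0\le m\le p^{-1/2}$, every binary machine whose loss meets the bound of Theorem 1(c) has $\bar V\ge m\,e^{-C\sqrt{\log m}}$.*

Repeated switching is thus a property of every machine close to maximum likelihood in this range, and not only of our construction.

### C. Generating configurations

Call $q$ *$\varepsilon$-faithful* if $\mathrm{KL}(q\|P)\le\varepsilon pN$. The divergence is now reversed, and the error allowed is $\varepsilon$ nats per domain.

**Theorem 3.** *Fix $0<\varepsilon\le1/400$. For $p$ small enough, and then $N$ large enough:*

*(a) some $\varepsilon$-faithful binary machine has $M\le C\varepsilon^{-1}pN\log(1/p)$;*

*(b) every $\varepsilon$-faithful binary machine has $M\ge c\,pN\log(1/p)$;*

*(c) every $\varepsilon$-faithful place-cell machine with $\mathbb E_qv_i=0$ for all $i$ has $M\ge cN/\log(1/p)$.*

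The assumption in (c) is the moment-matching condition for the visible fields. It also holds when $f$ is even, as it is for the Ising machines of [1].

## IV. Theoretical analysis: constructions

### A. Block machines

Cut the ring into $\lfloor N/\ell\rfloor$ blocks of $\ell$ bonds, and leave the remaining bonds uncoupled. In a block with spins $v_0,\dots,v_\ell$, let $\chi=\mathbf 1\{v_0\ne v_\ell\}$.

**Lemma 1.** *Suppose that, up to an additive constant,*

$$f=-\sum_{\rm blocks}\Big[\mathcal E(v_0,\dots,v_\ell)+\big(a+\log\tfrac1p\big)\chi\Big],\qquad a\ge0.$$

*Suppose that, for some $\kappa\ge0$, the sum of $e^{-\mathcal E}$ over the interior spins is at most $e^{\kappa\ell}$ when $\chi=0$, and at most $\ell e^{a+\kappa\ell}$ when $\chi=1$. Then*

$$D\le p^2+\kappa+pa+\mathbb E\,\mathcal E/\ell+o(1).\tag{2}$$

*Proof.* Summing over one block at a time gives $Z\le2^{\ell+1}[e^{\kappa\ell}(1+p\ell)]^{N/\ell}$. Since $\mathbb E\chi\le p\ell+o(1)$,

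$$\mathcal C\le\kappa+p+pa+p\log(1/p)+\mathbb E\,\mathcal E/\ell+o(1).$$

Subtract $s(p)\ge p\log(1/p)+p-p^2$. ∎

We will use that a block contains two or more walls with probability at most $(p\ell)^2/2+o(1)$. For fixed $N$ the loss is continuous in $f$, so we may also use pointwise limits of machines.

### B. Case of place cells

Take $\ell=\lceil3/(mp)\rceil$, so that $3/m\le p\ell\le4/m$. Set $a=\ell\log2$ and $J=a+\log(1/p)$. As in [10], one binary unit can reward a given pattern on a block. As $\Lambda\to\infty$,

$$\log\Big(1+(e^J-1)\,e^{\Lambda(\pm\sum_{i=0}^\ell v_i-\ell-1)}\Big)\longrightarrow J\,\mathbf 1\{v_0=\dots=v_\ell=\pm1\}.$$

Up to a linear term, the left side is a binary unit with uniform weights. Two such units per block give Lemma 1 with

$$\mathcal E=J\,\mathbf 1\{\chi=0,\ \text{block not constant}\},\qquad\kappa=p/\ell.$$

Since $\mathbb E\,\mathcal E\le J(p\ell)^2$, inequality (2) yields $D\le C/m$.

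### C. Case of Gaussian units

Keep the same $\ell$. For interior sites put $n_i=(1-v_0v_i)/2$, and define

$$\mathcal E=g\sum_{i<j}n_i(1-n_j)+K(1-\chi)\sum_in_i,\qquad g,K>0.$$

Expanding with $v_0^2=1$ shows that $f$ is a sum of a constant and two kinds of terms:

- one term $\frac g8(\sum_{0<i<\ell}v_i)^2$ per block, which is a Gaussian unit;
- one term $v_0\,y(v)$ per block endpoint $v_0$, with $y$ linear, which is the limit of $\frac12(\Lambda v_0+y/\Lambda)^2-\frac12\Lambda^2$.

Hence $M\le2N/\ell+1\le mpN$.

For $\chi=0$, the interior sum is at most $(1+e^{-K})^\ell$. For $\chi=1$, the energy is $g$ times the number of inversions of the word $(n_i)$. Words with a given number of ones inject into integer partitions, with the number of inversions as size. The interior sum is thus at most

$$\ell\prod_{j\ge1}(1-e^{-gj})^{-1}\le\ell\,e^{\pi^2/(6g)}.$$

We may therefore take $\kappa=e^{-K}$ and $a=2/g$.

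The energy vanishes on blocks with at most one wall, and never exceeds $g\ell^2+K\ell$. By (2),

$$D\le p^2+e^{-K}+2p/g+(p\ell)^2(g\ell+K)+o(1).$$

Choosing $g=(p\ell^3)^{-1/2}$ and $K=2\log m$ gives $D\le Cm^{-3/2}$.

### D. Case of binary units: folding a block

We want an energy that vanishes for every position of a single wall and penalizes additional walls. A first module of units locates the wall coarsely. The block is then folded onto itself, so that the next module can refine the position wherever the wall lies.

Fix end spins $\sigma,\tau=\pm1$ and put $\chi=(1-\sigma\tau)/2$. Fix an odd integer $B\ge3$. Write $x\in\mathbb R^{Bn}$ as $B$ consecutive cells $x^1,\dots,x^B\in\mathbb R^n$, and add two virtual cells $x^0=\sigma\mathbf 1$ and $x^{B+1}=\tau\mathbf 1$. Let $S_A$ be the sum of the entries of $x^A$.

Let $T_A$ be the identity for odd $A$. For even $A$, let it reverse both the order and the signs of the entries. Define

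$$Q(x)=2n(B+1-\chi)-\sum_{A=0}^{B}|S_A+S_{A+1}|,\qquad\Phi x=\sum_{A=1}^BT_Ax^A.$$

Given an integer $\delta\ge1$, set $E_0=0$ on $\mathbb R^\delta$, and

$$E_j(x)=2^{j-1}Q(x)+E_{j-1}(\Phi x)\qquad\text{on }\mathbb R^{\delta B^j}.$$

Call $x$ *clean* if $\chi=0$ and $x=\sigma\mathbf 1$, or if $\chi=1$ and $x=(\sigma,\dots,\sigma,0,\tau,\dots,\tau)$, where either run may be empty. Split $x$ into consecutive *elementary cells* of $\delta$ entries. If $\chi=0$, let $\nu(x)$ be the number of zero entries of $x$. If $\chi=1$, let it be the number of zeros outside an elementary cell containing the most zeros.

**Lemma 2.** *For $j\ge1$:*

*(i) $E_j$ is $(2^{j+1}-2)$-Lipschitz for the norm $\|\cdot\|_1$.*

*(ii) If $x$ is clean, then $E_j(x)=0$, and every sum $S_A+S_{A+1}$ entering $E_j(x)$ has modulus at least 1.*

*(iii) If all entries of $x$ lie in $[-1,1]$, then $E_j(x)\ge\nu(x)$.*

*Proof.* Statement (i) follows by induction, since $Q$ is 2-Lipschitz and $\Phi$ is 1-Lipschitz.

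Let $x$ have entries in $[-1,1]$. For $0\le A\le B$, let $h_A=\pm1$ be a sign of $S_A+S_{A+1}$. Put $h_{-1}=\sigma$ and $h_{B+1}=\tau$, and define

$$\bar h_A=\tfrac12(h_{A-1}+h_A),\qquad d_A=n-\bar h_AS_A\qquad(0\le A\le B+1).$$

Regrouping the sum in $Q$ gives the first identity below. The second follows from the telescoping sum $\sum_{A=0}^{B+1}(-1)^{A-1}\bar h_A=-(\sigma+\tau)/2$:

$$\frac{Q(x)}2=\sum_{A=0}^{B+1}d_A-\chi n,\qquad\Phi x=\frac{\sigma+\tau}2\,\mathbf 1+\sum_{A=0}^{B+1}T_A\big(x^A-\bar h_A\mathbf 1\big).\tag{3}$$

If $\bar h_A=\pm1$, then $d_A=\|x^A-\bar h_A\mathbf 1\|_1$. If $\bar h_A=0$, then $d_A=n$. In both cases $d_A$ is at least $\|x^A-\bar h_A\mathbf 1\|_1$, and at least the number of zeros in $x^A$.

For (ii), the case $\chi=0$ is immediate. If $\chi=1$, let $A^*$ be the cell containing the zero. Then $|S_{A^*}|\le n-1$, and all other cells are constant. So every $|S_A+S_{A+1}|$ is at least 1. Moreover $\bar h_{A^*}=0$, and $d_A=0$ for $A\neq A^*$. By (3), $Q(x)=0$ and $\Phi x=T_{A^*}x^{A^*}$, which is clean. Induction completes the proof of (ii).

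For (iii), put $y=\sigma\mathbf 1$ if $\chi=0$. If $\chi=1$, some $A^*$ has $\bar h_{A^*}=0$, and we put $y=T_{A^*}x^{A^*}$. In both cases (3) gives $\|\Phi x-y\|_1\le Q(x)/2$. By (i),

$$E_j(x)\ge2^{j-1}Q(x)-(2^j-2)\frac{Q(x)}2+E_{j-1}(y)=Q(x)+E_{j-1}(y).$$

If $\chi=0$, then $E_{j-1}(y)=0$, and $Q(x)/2$ is at least the number of zeros of $x$. If $\chi=1$, then $Q(x)/2$ is at least the number of zeros outside $x^{A^*}$. Also $E_{j-1}(y)\ge\nu(y)$, by induction for $j\geq2$ and trivially for $j=1$. Since $T_{A^*}$ maps elementary cells to elementary cells, the claim follows. ∎

### E. Case of binary units: the grid machine

Let $\delta B^r\ge\ell$. In each block take $\sigma=v_0$, $\tau=v_\ell$, and

$$x_i=\tfrac12(v_{i-1}+v_i)\quad(1\le i\le\ell),\qquad x_i=\tau\quad(\ell<i\le\delta B^r).$$

The vector $x$ is linear in $v$, and its zeros are the walls. It is clean exactly when the block has at most one wall.

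Unrolling the recursion gives

$$E_r(x)=\text{const}+\text{const}\cdot\chi-\sum_\mu|I_\mu(v)|,$$

with $r(B+1)$ linear forms $I_\mu$. They fall into $r$ modules. Module $r$ consists of place cells. In module $j<r$, the weights in the bulk of the block have period $2\delta B^j$, with alternating positive and negative lobes.

Use one binary unit with input $KI_\mu$ for each form. One further unit, with input proportional to $v_0\pm v_\ell$, gives $\chi$ any desired coefficient. This makes $u=r(B+1)+1$ units per block, with no fields. We obtain the form required by Lemma 1, with

$$\mathcal E=KE_r(x)-\varphi,\qquad\varphi=\sum_\mu\log\big(1+e^{-2K|I_\mu|}\big).$$

On clean blocks, Lemma 2(ii) gives $\varphi\le ue^{-2K}$. On other blocks $\varphi\le u$, and the number of walls exceeds $\chi$, so that $\nu+\chi(\delta-1)\ge1$. By Lemma 2(iii), on all blocks,

$$\mathcal E\ge(K-u)\,\nu-u(\delta-1)\chi-ue^{-2K}.\tag{4}$$

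Take $K=u+2\log m$. For $\chi=0$, the interior sum of $e^{-(K-u)\nu}$ is at most $(1+m^{-2})^\ell$. For $\chi=1$, first choose a wall in the fullest elementary cell, then the states of the other bonds of that cell, then the remaining bonds. The sum is at most $\ell\,2^{\delta-1}(1+m^{-2})^\ell$. Lemma 1 thus applies with

$$\kappa=2m^{-2},\qquad a=(u+1)(\delta-1).$$

Every block vector $x$ is within distance $2\ell$ of a clean vector for the same end spins. By Lemma 2(i) and (ii), $\mathcal E\le2^{r+2}K\ell$ always, and $\mathcal E\le0$ on clean blocks. Hence

$$D\le p^2+2m^{-2}+(u+1)\,p(\delta-1)+2^{r+2}K(p\ell)^2+o(1).$$

Finally choose

$$r=\big\lceil\sqrt{\log_2m}\,\big\rceil,\qquad B=2^r+1,\qquad\ell=\Big\lceil\frac u{mp}\Big\rceil,\qquad\delta=\Big\lceil\frac\ell{B^r}\Big\rceil.$$

Then $M\le mpN$ and $p\ell\le(u+1)/m$. Since $B^r\ge m$, we also have $p(\delta-1)\le(u+1)/m^2$. The quantities $u$, $K$ and $2^r$ are all at most $e^{C\sqrt{\log m}}$. This proves Theorem 1(c).

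## V. Theoretical analysis: lower bounds

### A. Case of place cells

The following statement serves for both Theorem 1 and Theorem 3.

**Lemma 3.** *Let $q$ be a place-cell machine with $m$ units per domain, where $1\le m\le1/(24p)$. Let $\tilde P$ be a distribution with zero magnetizations and $\mathrm{KL}(\tilde P\|P)\le pN/400$. Then, for large $N$,*

$$-\mathbb E_{\tilde P}\log q\ge cN/m.$$

*Proof.* Replacing $\Gamma_\mu(I)$ by $\Gamma_\mu(-I)$ where needed, assume $w_{i\mu}\ge0$. Put $A_\mu=\sum_iw_{i\mu}$.

*Step 1: a region that no unit depends on too much.* Let $k=\lfloor1/(24mp)\rfloor$ and $\delta=3k$, so that $1/(16m)\le p\delta\le1/(8m)$. Cut the ring into $n=\lfloor N/\delta\rfloor$ cells of $\delta$ bonds. Let $W_{a\mu}$ be the total weight of unit $\mu$ on the interior sites of cell $a$.

We use the vertex argument of Beck and Fiala [14]. Consider the polytope of $y\in[0,1]^n$ satisfying

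$$\sum_ay_a=\frac n2,\qquad\sum_ay_aW_{a\mu}=\frac12\sum_aW_{a\mu}\quad\text{for all }\mu.$$

It is nonempty, and a vertex has at most $M+1$ non-integer coordinates. Select the cells with $y_a=1$ at a vertex. There are at least $n/2-M-1\ge N/(4\delta)$ of them. The set $R$ of their interior sites carries at most half of the weight of every unit.

*Step 2: resampling $R$.* Draw $v$ from $\tilde P$. Draw $v'$ by resampling the spins in $R$ from $\tilde P$, conditionally on the other spins of $v$. Let $d$ be the Hamming distance between $v$ and $v'$.

On $[-A_\mu,A_\mu]$, write $\Gamma_\mu$ as its chord minus a function $g_\mu$. This function is concave and nonnegative, and it vanishes at both ends. Then

$$f(x)=f_0+(\text{linear form in }x)-G(x),\qquad G(x)=\sum_\mu g_\mu(w_\mu\cdot x),$$

where $f_0=\frac12[f(\mathbf 1)+f(-\mathbf 1)]\le\log Z$.

The inputs $I,I'$ of unit $\mu$ in $v,v'$ differ by at most $A_\mu$. If their midpoint is nonpositive, the larger input lies at most halfway from the midpoint to $A_\mu$. The other case is symmetric. By concavity,

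$$g_\mu\big(\tfrac{I+I'}2\big)\le2\,[g_\mu(I)+g_\mu(I')].$$

Apply (1) to $x=(v+v')/2$, which has zero mean and $d$ zeros. This gives

$$(\log2)\,\mathbb Ed\le(\log Z-f_0)+4\,\mathbb EG(v).$$

Both terms on the right are nonnegative. Therefore

$$-\mathbb E_{\tilde P}\log q=(\log Z-f_0)+\mathbb EG(v)\ge\tfrac14(\log2)\,\mathbb Ed.\tag{5}$$

*Step 3: resampling moves walls.* Let $X$ count the selected cells in which $v$ has a single wall, lying in the first third, and $v'$ has a single wall, lying in the last third. Then $d\ge kX$.

First let $\tilde P=P$. Without the global parity constraint, the selected cells are independent. Each contributes to $X$ with probability at least

$$\frac{[kp(1-p)^{\delta-1}]^2}{p\delta}\ge\frac{p\delta}{12}.$$

Restoring the constraint gives $\mathbb E_Pe^{-X}\le2e^{-pN/80}$.

For general $\tilde P$, the chain rule bounds the divergence between the two laws of $(v,v')$ by $2\,\mathrm{KL}(\tilde P\|P)$. The Gibbs variational inequality then yields

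$$\mathbb EX\ge\frac{pN}{80}-\log2-2\,\mathrm{KL}(\tilde P\|P)\ge\frac{pN}{200}.$$

Since $kp\ge1/(48m)$, the lemma follows from (5). ∎

Taking $\tilde P=P$ gives $\mathcal C\ge c/m$. If $m>1/(24p)$, the same bound follows from $\mathcal C\ge p$. This completes Theorem 1(a).

### B. Case of Gaussian units

Write $f(x)=b\cdot x+\frac12\|Wx\|^2$, where $W$ has columns $u_i\in\mathbb R^M$. By adding null units, assume $M=\lfloor mpN\rfloor$. Put $\epsilon=\mathcal C(q)\ge p$. We show that $\epsilon\ge cm^{-3/2}$.

The argument has two sides. Resolving single walls forces the columns $u_i$ to be large. Fitting nearby pairs of walls, with only $M$ dimensions available, forces them to be small.

We use random hyperplane rounding [15]. For vectors $z_j\in\mathbb R^M$ and a standard Gaussian vector $\gamma$, the signs $\alpha_j=\operatorname{sign}\langle\gamma,z_j\rangle$ have zero mean. By Cauchy–Schwarz,

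$$\mathbb E\Big\|\sum_j\alpha_jz_j\Big\|^2\ge\frac{\big(\mathbb E\langle\gamma,\sum_j\alpha_jz_j\rangle\big)^2}{\mathbb E\|\gamma\|^2}=\frac2{\pi M}\Big(\sum_j\|z_j\|\Big)^2.\tag{6}$$

Let $k=\lfloor1/(90mp)\rfloor$ and $\delta=\lceil900\epsilon/p\rceil\le901\epsilon/p$. If $\delta>k/2$, then $\epsilon\ge c/m$ and we are done. So assume $\delta\le k/2$. Then $kp\ge1/(180m)$ and $p\delta\le1/4$.

*Step 1: single walls.* Call an interval $J$ of $\delta$ sites *weak* if $\|\sum_{i\in J}u_i\|^2\le\delta$. Cut the ring into cells of $2\delta$ bonds, with a uniformly random origin. Suppose a cell has a single wall, on its bond $t$ or $t+\delta$ with $1\le t\le\delta$. Call the $\delta$ sites between these two bonds a *switch*.

Given everything else, the signs of the switches are independent fair coins. Replacing the spins of all weak switches by 0 therefore lowers $\mathbb Ef$ by at most $\delta/2$ per switch. By (1),

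$$\epsilon N\ge\big(\log2-\tfrac12\big)\,\delta\;\mathbb E\,\#\{\text{weak switches}\}.$$

Each interval is a switch with probability $p(1-p)^{2\delta-1}-o(1)\ge p/3$. Hence the number of weak intervals is at most

$$\frac{18\epsilon N}{p\delta}\le\frac N{50}.\tag{7}$$

*Step 2: droplets.* Now cut the ring into $n=\lfloor N/(3k)\rfloor\ge8\pi M$ cells of $3k$ bonds. Call cell $a$ *free* in two cases:

- It has exactly two walls, one in its first third and one in its last third. Put $n_a=1$, and let $S_a$ be the set of sites between the walls.
- It has no wall. Put $n_a=0$, and define $S_a$ in the same way from two bonds drawn uniformly in those thirds.

Condition on the set of free cells, the sets $S_a$, and all spins outside these sets. The variables $n_a$ are then independent Bernoulli($\rho$), where

$$\frac\rho{1-\rho}=\Big(\frac{kp}{1-p}\Big)^2,\qquad\text{so that}\qquad\frac c{m^2}\le\rho\le\frac12.$$

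With probability $1-o(1)$, at least $n/2$ cells are free. The conditional mean of $\log Z-f(v)$ is nonnegative and has expectation $\epsilon N$. We can therefore fix a conditioning with at least $n/2$ free cells for which this mean is at most $2\epsilon N$.

For a random $x\in[-1,1]^N$, put $\mathcal V(x)=\mathbb E\|W(x-\mathbb Ex)\|^2$. Since $f$ is quadratic and $f\le\log Z$,

$$\mathbb Ex=\mathbb Ev\quad\Longrightarrow\quad\mathcal V(x)-\mathcal V(v)\le4\epsilon N.\tag{8}$$

Write $Wv=\text{const}-2\sum_an_az_a$, where $z_a=\pm\sum_{i\in S_a}u_i$. Let $\zeta$ be a median of $\|z_a\|$ over the free cells. The sets $\mathcal A_+=\{a:\|z_a\|\ge\zeta\}$ and $\mathcal A_-=\{a:\|z_a\|\le\zeta\}$ each have at least $n/4$ elements.

*Step 3: correlating the droplets.* We claim that

$$\rho\,\zeta^2n\le32\,\epsilon N.\tag{9}$$

Assume $\zeta>0$. For $a\in\mathcal A_+$, put

$$t_a=\frac{\zeta}{\|z_a\|},\qquad\lambda_a=\frac{Y(1+\alpha_a)-\rho}4.$$

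Here the $\alpha_a$ are the signs in (6), and $Y$ is an independent Bernoulli($\rho$) variable. Then $\mathbb E\lambda_a=0$ and $\mathbb E\lambda_a^2\le\rho/8$.

Given $(\gamma,Y)$, redraw these $n_a$ independently with parameters $\rho+t_a\lambda_a\in[0,1]$. The marginals are unchanged, and $\mathcal V$ increases by

$$4\Big(\mathbb E\Big\|\sum_{a\in\mathcal A_+}\lambda_at_az_a\Big\|^2-\zeta^2\sum_{a\in\mathcal A_+}\mathbb E\lambda_a^2\Big)\ge\frac{\rho\zeta^2|\mathcal A_+|}2\Big(\frac{|\mathcal A_+|}{\pi M}-1\Big)\ge\frac{\rho\zeta^2n}8.$$

For the first inequality, condition on $Y$ and apply (6) to the vectors $t_az_a$. Now (8) gives (9).

*Step 4: replacing the droplets.* Let $S=\bigcup_{a\in\mathcal A_-}S_a$. Modify $v$ on $S$ as follows. With probability $2\rho$, set $x_i=\operatorname{sign}\langle\gamma,u_i\rangle$ for all $i\in S$. Otherwise, use the spins corresponding to $n_a=0$.

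In both the old and the new law, the mean on $S$ is $1-2\rho$ times the latter configuration. By (9), the old contribution of $S$ to $\mathcal V$ is at most $4\rho\zeta^2n\le128\epsilon N$. Thus (6) and (8) give

$$\frac{4\rho}{\pi M}\Big(\sum_{i\in S}\|u_i\|\Big)^2\le132\,\epsilon N.\tag{10}$$

Each $S_a$ has more than $k$ sites, so $S$ contains at least $nk/8\ge N/25$ intervals of length $\delta$. By (7), at least $N/50$ of them are not weak. On each of those, $\sum\|u_i\|>\sqrt\delta$. A site belongs to at most $\delta$ intervals, so

$$\sum_{i\in S}\|u_i\|\ge\frac N{50\sqrt\delta}.$$

Inserting this in (10) gives $\rho N/(\delta M)\le C\epsilon$. Since $\rho\ge c/m^2$, $N/M\ge1/(mp)$ and $\delta\le901\epsilon/p$, we conclude that $\epsilon^2\ge c/m^3$. This completes Theorem 1(b).

### C. Switching of binary units

Draw $v$ from $P$ and $h$ from $q(\cdot\,|\,v)$. We have

$$-\log q(v)=-\mathbb E_{h|v}\log q(v|h)+\mathrm{KL}\big(q(h|v)\,\|\,q(h)\big),$$

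and $q(v|h)$ is a product distribution. Hence $N\mathcal C\ge\sum_iH(v_i|h)$, where $H$ denotes entropy.

Generate $h$ by comparing each $q(h_\mu=1|v)$ with an independent uniform threshold. A given window contains exactly one wall with probability at least $1/3$. On this event, condition on the spins outside the interior of the window and on the thresholds. The position $t$ of the wall is uniform, and $h$ is a function of $t$.

Let $R$ be the total number of changes of the coordinates of $h$ as $t$ runs from 1 to $L$. Its expectation is the contribution of the window to $\sum_\mu V_\mu$. The changes cut the positions into at most $R+1$ intervals, on each of which $h$ is constant.

Condition further on the interval containing $t$. This can only lower the entropies. If the interval has $k$ positions, the entropies of the spins inside it add up to

$$\sum_{j=1}^{k-1}s(j/k)\ge\sum_{j=1}^{k-1}\frac{2j(k-j)}{k^2}\ge\frac{k-1}3.$$

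The mean of $k$ over the uniform position $t$ is at least $L/(R+1)$. Summing over the $n=\lfloor N/L\rfloor$ windows and using Jensen's inequality gives

$$N\mathcal C\ge\frac n9\Big(\frac L{1+M\bar V/n}-1\Big).$$

Thus $\mathcal C\ge c/(1+m\bar V)-p$. Together with $\mathcal C\ge p$, this proves the first statement of Theorem 2. The second follows because $s(p)=O(m^{-2}\log m)$ when $m\le p^{-1/2}$.

## VI. Conclusion

On the low-temperature Ising ring, a tiling by place cells is not the maximum-likelihood solution once there are enough hidden units per domain, at least up to $m\sim\sqrt\xi$. The mechanism is simple. Walls are rare, so most units of a fine tiling have no wall to locate in a given configuration. A periodic unit serves many positions at once. The price is paid when two walls fall in the same block, which is a second-order event. This is why the loss falls from about $1/m$ to about $1/m^2$. It is also why the gain is exponential for generation, where the machine can simply avoid such events.

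The exponents $1$ and $3/2$ are exact. For unrestricted binary machines we have proved only an upper bound on the loss, and we do not claim that the exponent $2$ is optimal. Theorem 2 forces repeated switching in every good machine, but it does not force periodicity.

The results concern the optimum of the likelihood, and the constants are large. They do not conflict with the simulations of [1], which use short correlation lengths, and they do not say whether gradient ascent escapes from a tiling. The analogy with the brain is also limited, since our units are tuned to the position of a wall and are periodic only within a block. It is nevertheless notable that one architecture and one objective, already known to produce place cells, strictly prefer modules of geometrically spaced periods to any place code in this regime.

## Appendix: Proof of Theorem 3

**Part (a).** Use the machine of Section IV E with $B=3$, $\delta=1$ and $\ell=3^r$, where $\varepsilon/3<p\ell\le\varepsilon$. Cover the leftover bonds by one shorter block. Give $\chi$ the coefficient $\log\frac{1-p}p$ in the energy.

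As $K\to\infty$, Lemma 2 and (4) show that $\mathcal E\to0$ on blocks with at most one wall, and $\mathcal E\to\infty$ on the others. So $q$ converges to $P$ conditioned on the event $\Omega$ that every block has at most one wall. Hence $\mathrm{KL}(q\|P)\to-\log P(\Omega)$.

For independent bonds conditioned on $\Omega$, each block carries a wall with probability below $1/2$. The total is then even with probability at least $1/2$. Therefore

$$P(\Omega)\ge\tfrac12\big(1-(p\ell)^2/2\big)^{\lceil N/\ell\rceil},$$

which gives $-\log P(\Omega)<\varepsilon pN$ for large $N$. A finite $K$ thus suffices. The number of units is $(4r+1)\lceil N/\ell\rceil\le C\varepsilon^{-1}pN\log(1/p)$.

**Wall density of a faithful machine.** Let $\omega$ be the mean density of walls under $q$. Then

$$\frac1N\mathrm{KL}(q\|P)=-\omega\log p-(1-\omega)\log(1-p)-\frac{H(q)}N+o(1).\tag{11}$$

Also $H(q)\le Ns(\omega)+\log2$. So the divergence of Bernoulli($\omega$) from Bernoulli($p$) is at most $\varepsilon p+o(1)$. This divergence is at least $\omega\log(\omega/p)-\omega+p$, which forces $p/2\le\omega\le2p$.

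**Part (b).** By (11), $H(q)/N\ge\omega\log(1/p)-p$. On the other hand, under the joint law of the machine,

$$H(q)\le M\log2+\sum_iH(v_i|h).$$

Given $h$, the spins are independent. Put $\eta_i=q(v_i=1|h)$ and $y_i=\eta_i(1-\eta_i)$. A wall lies between $i$ and $i+1$ with probability

$$\eta_i+\eta_{i+1}-2\eta_i\eta_{i+1}=y_i+y_{i+1}+(\eta_i-\eta_{i+1})^2\ge y_i+y_{i+1}.$$

So the average of $y_i$ over $i$ and $h$ is at most $\omega/2$.

We have $s(\eta_i)\le y_i\log(1/y_i)+3y_i$, and the right side is concave and increasing on $[0,1]$. Hence

$$\frac1N\sum_iH(v_i|h)\le\frac\omega2\log\frac1p+Cp.$$

It follows that $(M/N)\log2\ge\frac p4\log(1/p)-Cp$, which proves (b) for small $p$.

**Part (c).** Put $m=\max\{1,M/(pN)\}$. If $m>1/(24p)$, there is nothing to prove. Otherwise, Lemma 3 with $\tilde P=q$ gives

$$cN/m\le H(q)\le Ns(2p)+\log2.$$

Thus $m\ge c/(p\log(1/p))$, which exceeds 1 for small $p$. Therefore $M\ge cN/\log(1/p)$. ∎

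## References

[1] M. Harsh, J. Tubiana, S. Cocco, R. Monasson. 'Place-cell' emergence and learning of invariant data with restricted Boltzmann machines. arXiv:1912.12942 (2019).

[2] A. Decelle, C. Furtlehner. Restricted Boltzmann machine, recent advances and mean-field theory. arXiv:2011.11307 (2020).

[3] J. Fernandez-de-Cossio-Diaz, S. Cocco, R. Monasson. Disentangling representations in restricted Boltzmann machines without adversaries. arXiv:2206.11600 (2022).

[4] A. M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D. B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS* (2018).

[5] A. Ingrosso, S. Goldt. Data-driven emergence of convolutional structure in neural networks. *Proc. Natl. Acad. Sci.* **119** (2022).

[6] L. Lufkin, A. Saxe, E. Grant. Nonlinear dynamics of localization in neural receptive fields. *NeurIPS* (2024), arXiv:2501.17284.

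[7] S. Sreenivasan, I. Fiete. Grid cells generate an analog error-correcting code for singularly precise neural computation. *Nat. Neurosci.* **14**, 1330 (2011).

[8] A. Mathis, A. V. M. Herz, M. Stemmler. Optimal population codes for space: grid cells outperform place cells. *Neural Comput.* **24**, 2280 (2012).

[9] X.-X. Wei, J. Prentice, V. Balasubramanian. A principle of economy predicts the functional architecture of grid cells. *eLife* **4**, e08362 (2015).

[10] G. Montúfar, J. Rauh, N. Ay. Expressive power and approximation errors of restricted Boltzmann machines. *NIPS* (2011), arXiv:1406.3140.

[11] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS* (2013).

[12] F. Gray. Pulse code communication. U.S. Patent 2,632,058 (1953).

[13] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NIPS* (2014).

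[14] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* **3**, 1 (1981).

[15] M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* **42**, 1115 (1995).
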